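# Σ-Optimality and 0/1 Loss: Constant-Factor Bicriteria Guarantees on Thresholded Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Σ-optimality selects nodes of a Gaussian random field (GRF) so as to estimate the sum of the field. It has been observed to classify better than V-optimality, and the reason was left open. We give an explanation when the labels are the signs of a centered GRF with known parameters and the classifier is Bayes optimal. On every graph and for every $k$, the first $52k$ nodes chosen by greedy Σ-optimality on the standardized field have expected 0/1 loss at most $4\pi$ times that of the best fixed set of $k$ nodes. V-optimality has no such guarantee: with $T$ labels on $n$ nodes, it can be worse than the best two nodes by a factor of order $\sqrt n/T$.

The proof shows that the Bayes error of a node, given only binary labels, is comparable to its standardized Gaussian posterior deviation. A potential argument then shows that greedy Σ-optimality controls the sum of these deviations. We also treat adaptive queries. For binary labels under any strictly positive log-supermodular prior, $T$ steps of the same rule, applied to the exact posterior covariance of the labels, come within $3k/T$ of the error rate of the best adaptive $k$-query policy.

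## 1 Introduction

In many classification tasks the instances form a network, and neighbors tend to share a class. When labels are costly, the learner must decide which nodes to ask about. The goal is to misclassify few nodes, but this objective is hard to analyze. Practical methods therefore optimize a statistic of the posterior covariance of a Gaussian random field.

V-optimality minimizes the trace of this matrix (Ji & Han, 2012). Σ-optimality minimizes the sum of its entries, an objective introduced for surveying, that is, estimating a class proportion (Garnett et al., 2012). The trace looks like the better proxy for classification, since errors at different nodes can cancel in a survey. Yet Ma, Garnett & Schneider (2013) found that Σ-optimality classifies better. Ma's report (Sections 1.2.2, 5.1 and 9) leaves the explanation as an open question.

### 1.1 Problem Being Solved

We ask whether a good survey design must also be a good classification design. We measure the expected 0/1 loss itself, when only class labels are observed. Our guarantees are *bicriteria*: a rule using $T$ labels is compared with the best use of $k$ labels. The constants do not depend on the graph, its size or its edge weights.

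### 1.2 Main Contributions and Related Work

#### 1.2.1 Σ-optimality Controls the 0/1 Risk

Suppose the labels are the signs of a centered GRF. With $O(k)$ labels, greedy Σ-optimality on the standardized field is within a constant factor of the Bayes risk of the best fixed $k$-set (Theorem 1). The corresponding statement for V-optimality is false (Theorem 5).

The guarantee of Ma et al. (2013) is a $(1-1/e)$ bound on the *reduction* of the survey risk. It says nothing about 0/1 loss, and it degenerates as the regularization tends to zero. For squared loss, Mahalanabis & Štefankovič (2012) reach a target risk with a logarithmic factor more labels, and Mussmann (2026) bounds the risk ratio of greedy selection in Bayesian linear regression. Graph results for adversarial labels are stated in terms of the cut of the labeling (Cesa-Bianchi et al., 2010; Dasarathy et al., 2015). We know of no earlier approximation guarantee for the 0/1 risk of Σ-optimality.

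#### 1.2.2 Two Properties of GRFs

First, at every node of a centered GRF, observing signs instead of real values raises the Bayes error by a factor of at most $2\pi$ (Theorem 2).

Second, $O(k)$ greedy steps come within a constant factor of the best $k$-set, both in survey risk and in the sum of posterior standard deviations (Theorem 3). Bounds of this form are known for the squared residual of orthogonal matching pursuit under restricted isometry (Zhang, 2011). We use only the sign pattern of the precision matrix.

#### 1.2.3 Adaptive Queries

For binary labels under a strictly positive log-supermodular prior, the one-step surveying policy of Garnett et al. (2012) needs $O(k/\varepsilon)$ queries to come within $\varepsilon$ of the best adaptive $k$-query classifier (Theorem 4).

The proof uses the decision-tree inequality of O'Donnell et al. (2005), as extended by Duminil-Copin et al. (2019). The idea of combining that inequality with a potential to analyze a greedy rule is due to Blanc, Lange & Tan (2020), who treat one monotone target under a product distribution. Here a single survey controls all $n$ targets, and the budget is linear in $k$.

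## 2 Approach: Learning Model & Active Learning Objectives

Let $V$ be a set of $n$ nodes. Let $L$ be a symmetric positive definite matrix with nonpositive off-diagonal entries. The main example is $L=\beta(L_G+\delta I)$, where $L_G$ is a graph Laplacian and $\beta,\delta>0$. The GRF is $\phi\sim\mathcal N(0,L^{-1})$.

For $S\subseteq V$, let $C^S=\operatorname{Cov}(\phi\mid\phi_S)$. This is the inverse of the principal submatrix of $L$ on $V\setminus S$, padded with zeros. Write $\sigma_t(S)=(C^S_{tt})^{1/2}$ and $S+v=S\cup\{v\}$.

In the **sign model**, the label of $t$ is $y_t=\operatorname{sign}\phi_t$, and a query reveals only this label. In the **$q$-class model**, there are $q$ independent copies of $\phi$, and $y_t$ is the index of the copy that is largest at $t$.

**Remark:** The sign model includes probit label noise. The inverse of $L^{-1}+\tau^2I$ is $\tau^{-2}I-\tau^{-4}(L+\tau^{-2}I)^{-1}$, which has the required sign pattern and can be used in place of $L$.

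### 2.1 Objective 1: Classification Risk

Let $e_t(S)$ be the least error probability of any predictor of $y_t$ from $y_S$. Given costs $c_t\ge0$, define

$$\operatorname{err}(S)=\sum_t c_t\,e_t(S),\qquad \operatorname{opt}_k=\min_{|O|\le k}\operatorname{err}(O).\tag{2.1}$$

Equal costs give the usual 0/1 risk.

### 2.2 Objective 2: Survey Risk (Σ-Optimality)

For weights $w\ge0$, define the survey risk and the *total deviation* by

$$R(S)=w^TC^Sw,\qquad D(S)=\sum_t w_t\,\sigma_t(S).\tag{2.2}$$

Σ-optimality minimizes $R$. The *standardized weights* are $w_t=c_t/\sigma_t(\emptyset)$. With equal costs, they give ordinary Σ-optimality on the field rescaled to unit variances.

## 3 Methods

We state the algorithm and its guarantees here. The proofs are in the appendix.

### 3.1 Algorithm for Greedy Σ-Optimality

The *score* of a node $v\notin S$ is

$$g_v(S)=\frac{(C^Sw)_v}{\sigma_v(S)},\qquad\text{and}\qquad R(S)-R(S+v)=g_v(S)^2.\tag{3.1}$$

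**Algorithm 1** (Ma et al., 2013). Set $S_0=\emptyset$. Obtain $S_{j+1}$ from $S_j$ by adding a node of largest score, breaking ties arbitrarily. Set $S_j=V$ for $j\ge n$.

The algorithm never looks at the labels and does not know $k$.

### 3.2 Theoretical Guarantee for Classification

**Theorem 1** (0/1 risk of Σ-optimality). *Consider the sign model with standardized weights, and let $k\ge1$. For every $T>14k$,*

$$\operatorname{err}(S_T)\le 2\pi\Big(1+\frac{38k}{T-14k}\Big)\operatorname{opt}_k.\tag{3.2}$$

*For every $T\ge k$, any minimizer $S^*$ of $R$ among sets of size at most $T$ satisfies*

$$\operatorname{err}(S^*)\le2\pi\Big(1+\sqrt{\frac{k}{T-k+1}}\Big)\operatorname{opt}_k.\tag{3.3}$$

*In the $q$-class model, both bounds hold with $2\pi$ replaced by a constant depending only on $q$.*

Thus $52k$ greedy labels, or $2k$ exactly Σ-optimal labels, give the factor $4\pi$.

**Remark:** For equal costs and the unstandardized weights $w=\mathbf 1$, the bounds hold with an extra factor $\kappa=\max_t\sigma_t(\emptyset)/\min_t\sigma_t(\emptyset)$. Suppose $L=\beta(L_G+\delta I)$ on a connected graph with spectral gap $\lambda_2$. Then $\beta\sigma_t(\emptyset)^2$ lies between $1/(n\delta)$ and $1/(n\delta)+1/\lambda_2$, so $\kappa\to1$ as $\delta\to0$.

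Theorem 1 follows from the next two results.

**Theorem 2** (Bayes error from class labels). *In the sign model, for every $S$ and $t$,*

$$\frac1\pi\,\frac{\sigma_t(S)}{\sigma_t(\emptyset)}\le e_t(S)\le 2\,\frac{\sigma_t(S)}{\sigma_t(\emptyset)}.\tag{3.4}$$

*The lower bound holds even for predictors that see $\phi_S$. In the $q$-class model, (3.4) holds with positive constants depending only on $q$.*

The upper bound comes from an explicit vote. It is the harmonic predictor with the weight of each labeled node $s$ multiplied by $\sigma_s(\{t\})$.

**Theorem 3** (Guarantees for the Gaussian objectives). *Let $w\ge0$, $k\ge1$ and $|O|\le k$. For $T>14k$,*

$$D(S_T)\le\Big(1+\frac{38k}{T-14k}\Big)D(O),\qquad R(S_T)\le\Big(1+\frac{25k}{T-14k}\Big)R(O).\tag{3.5}$$

*For $T\ge k$ and $S^*$ as in Theorem 1, $D(S^*)\le\big(1+\sqrt{k/(T-k+1)}\big)D(O)$.*

### 3.3 Theoretical Guarantee for Adaptive Queries

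Now code the labels as $y\in\{0,1\}^V$. Assume that their prior $P$ is strictly positive and *log-supermodular*:

$$P(y\vee y')\,P(y\wedge y')\ge P(y)\,P(y').\tag{3.6}$$

The binary GRF satisfies (3.6) for all $\beta$ and $\delta$. So do the sign model and the GRF-sigmoid model, because log-supermodularity is preserved by products and marginals (Karlin & Rinott, 1980).

Normalize $\sum_tc_t=1$ and put $Y=\sum_tc_ty_t$. Given the history $\mathcal F_j$ of the first $j$ queries, *adaptive Σ-optimality* queries an unlabeled node $v$ that maximizes

$$\operatorname{Cov}(Y,y_v\mid\mathcal F_j)^2\big/\operatorname{Var}(y_v\mid\mathcal F_j).\tag{3.7}$$

Let $\varepsilon_T$ be its expected loss after $T$ queries, with Bayes predictions. Let $\operatorname{opt}^{\rm ad}_k$ be the least expected loss of any adaptive policy that makes at most $k$ queries.

**Theorem 4** (Comparison with the best adaptive policy). *Under these assumptions, for all $k,T\ge1$,*

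$$\varepsilon_T\le\operatorname{opt}^{\rm ad}_k+\frac{4k}{T}\sqrt{\varepsilon_T}.\tag{3.8}$$

*In particular, $\varepsilon_T\le\operatorname{opt}^{\rm ad}_k+3k/T$.*

## 4 Analysis

### 4.1 Insights From Comparing Σ- and V-Optimality

By Theorem 2, the classification risk behaves like a sum of standard deviations. V-optimality sums their squares, so it can prefer one uncertain outlier to a large, mildly uncertain cluster. The Σ-score is on the right scale: it bounds the decrease in $D$ that a query can produce (Lemma 9). The resulting gap is unbounded.

**Theorem 5** (Failure of V-optimality). *Let $m\ge T\ge2$ and $n=2m+T+2$. There are a weighted tree on $n$ nodes and a $\delta>0$ with the following property. In the sign model with $L=L_G+\delta I$ and equal costs, every set $S$ of $T$ nodes obtained by greedy or exact minimization of $\operatorname{tr}C^S$ satisfies*

$$\operatorname{err}(S)\ge\frac{\sqrt n}{60(T+1)}\operatorname{opt}_2.$$

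### 4.2 Sharpness and Other Myopic Rules

**Observation 6.** *Algorithm 1 has no multiplicative guarantee at $T=k\ge3$ for general costs. For all $T\ge k$, the constant $4$ in (3.8) cannot be replaced by $1/7$.*

For the first claim, take a star with unit variances and edge correlations $3/4$. Give the $k$ leaves cost $1$ and the hub cost $0$. The hub scores $3k/4$, which exceeds the leaf score $1+9(k-1)/16$. Hence $S_k$ misses a leaf, whereas $\operatorname{opt}_k=0$.

For the second, let $\sqrt p=k/(4T)$. Take independent labels: $T$ Bernoulli$(p)$ labels of cost $b$, and $k$ fair labels of cost $b\sqrt p$. Normalization gives $b\ge 4/(5T)$. Rule (3.7) queries the first group, so $\varepsilon_T=kb\sqrt p/2\ge k^2/(10T^2)$. Querying the second group gives $\operatorname{opt}^{\rm ad}_k\le Tbp=\varepsilon_T/2$. The excess therefore exceeds $(k/7T)\sqrt{\varepsilon_T}$.

**Observation 7.** *Neither uncertainty sampling nor one-step expected error reduction (Zhu et al., 2003) satisfies (3.8) with any universal constant.*

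Use equal costs, and let half of the labels be independent fair coins. Let the others be conditionally i.i.d. Bernoulli$(\theta)$, where $\theta=0.6$ with probability $1/4$ and $\theta=0.2$ otherwise. This prior satisfies (3.6).

One query in the second half moves the other marginals from $0.3$ to at most $0.4$, so it changes no other prediction. Both rules therefore query only coins, and for fixed $T$ their error rate tends to $0.4$ as $n\to\infty$. A large constant number of queries in the second half gives a rate close to $0.375$.

## 5 Limitations

All results assume that the prior is known and correct, and the constants are not optimized.

Theorem 1 compares with fixed sets of nodes and needs a centered field. It concerns Bayes predictions, and we make no claim about the unweighted harmonic predictor.

Theorem 4 allows adaptive competitors and more priors. However, it has an additive term, covers two classes only, and assumes exact posterior covariances, which may be expensive to compute.

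## 6 Conclusion & Future Work

On centered, thresholded GRFs, a Σ-optimal survey design is also a near-optimal fixed classification design, up to constant factors in budget and risk. V-optimal designs need not be. Two questions remain open. Does (3.3) hold with a universal constant at $T=k$? Can the constant in the $q$-class model be made independent of $q$?

## References

Blanc, G., Lange, J., and Tan, L.-Y. Provable guarantees for decision tree induction: the agnostic setting. In *ICML*, 2020.

Cesa-Bianchi, N., Gentile, C., Vitale, F., and Zappella, G. Active learning on trees and graphs. In *COLT*, 2010.

Dasarathy, G., Nowak, R., and Zhu, X. S²: An efficient graph based active learning algorithm with application to nonparametric classification. In *COLT*, 2015.

DeVore, R. and Temlyakov, V. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5, 1996.

Duminil-Copin, H., Raoufi, A., and Tassion, V. Sharp phase transition for random-cluster and Potts models via decision trees. *Ann. of Math.*, 189, 2019.

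Garnett, R., Krishnamurthy, Y., Xiong, X., Schneider, J., and Mann, R. Bayesian optimal active search and surveying. In *ICML*, 2012.

Gebelein, H. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 21, 1941.

Hutchcroft, T. New critical exponent inequalities for percolation and the random cluster model. arXiv:1901.10363, 2019.

Ji, M. and Han, J. A variance minimization criterion to active learning on graphs. In *AISTATS*, 2012.

Karlin, S. and Rinott, Y. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 10, 1980.

Leinster, T. The magnitude of metric spaces. *Doc. Math.*, 18, 2013.

Ma, Y. *Σ-Optimality for Active Learning on Gaussian Random Fields*. Data Analysis Project report, Carnegie Mellon University.

Ma, Y., Garnett, R., and Schneider, J. Σ-optimality for active learning on Gaussian random fields. In *NIPS*, 2013.

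Mahalanabis, S. and Štefankovič, D. Subset selection for Gaussian Markov random fields. arXiv:1209.5991, 2012.

Mussmann, S. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

O'Donnell, R., Saks, M., Schramm, O., and Servedio, R. Every decision tree has an influential variable. In *FOCS*, 2005.

Zhang, T. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory*, 57, 2011.

Zhu, X., Lafferty, J., and Ghahramani, Z. Combining active learning and semi-supervised learning using Gaussian fields and harmonic functions. In *ICML Workshop on the Continuum from Labeled to Unlabeled Data*, 2003.

## Appendix

## A Proofs

### A.1 Preliminaries

The first lemma is essentially due to Ma et al. (2013).

**Lemma 8.** *Let $S$ and $A$ be disjoint.*

1. *$C^S$ is entrywise nonnegative and entrywise nonincreasing in $S$.*
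2. *$(C^S_{AA})^{-1}$ has nonpositive off-diagonal entries.*
3. *For each $t$, the coefficients of $\phi_A$ in $\mathbb E[\phi_t\mid\phi_{S\cup A}]$ are nonnegative.*
4. *$g_v(S)$ is nonnegative and nonincreasing in $S\not\ni v$.*

*Proof.* A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Together with the update

$$C^{S+v}=C^S-C^S_{:v}C^S_{v:}/C^S_{vv},\tag{A.1}$$

this gives part 1.

Let $U=V\setminus(S\cup A)$. Part 2 follows from $(C^S_{AA})^{-1}=L_{AA}-L_{AU}L_{UU}^{-1}L_{UA}$. Part 3 is trivial for $t\notin U$. For $t\in U$, the coefficients form a row of $-L_{UU}^{-1}L_{UA}\ge0$.

Taking $A=\{v\}$ gives

$$g_v(S)=\sigma_v(S)\Big(w_v+\sum_{u\ne v}(C^{S+v}w)_u(-L_{uv})\Big).$$

Both factors are nonnegative and nonincreasing in $S$, which proves part 4. □

**Lemma 9.** *Let $|O|\le k$.*

1. *For every $S\ne V$, $D(S)\le D(O)+\min\big\{k\max_vg_v(S),\ \sqrt{kR(S)}\big\}$.*
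2. *For every integer $j\ge0$, some set $O'$ of size at most $k+j$ has $R(O')\le D(O)^2/(j+1)$.*

*Proof.* For $v\notin B$, (A.1) and $C^B\ge0$ give $\sigma_t(B)\le\sigma_t(B+v)+C^B_{tv}/\sigma_v(B)$. Summing with weights $w_t$,

$$D(B)\le D(B+v)+g_v(B).$$

Add the nodes of $O\setminus S$ to $S$ one at a time. Each score is at most $\max_vg_v(S)$, and the squared scores sum to at most $R(S)$. Since $D(S\cup O)\le D(O)$, part 1 follows, using Cauchy–Schwarz for the second bound.

Part 2 is the standard greedy recursion (cf. DeVore & Temlyakov, 1996). We have $R(O)\le D(O)^2$, so we may assume $D(O)>0$. For $O\subseteq B\ne V$,

$$R(B)=\sum_{v\notin B}w_v\sigma_v(B)g_v(B)\le D(O)\max_vg_v(B).$$

A greedy step therefore takes $x=R(B)/D(O)^2$ to at most $x-x^2\le x/(1+x)$. Starting from $O$, where $x\le1$, we reach $x\le1/(j+1)$ within $j$ steps. □

### A.2 Counting Greedy Steps With Large Scores

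**Lemma 10.** *For every $O\subseteq V$ and $\lambda>0$, Algorithm 1 has at most $14|O|+25R(O)/\lambda$ steps whose squared score is at least $\lambda$.*

*Proof.* Rescale $w$ so that $\lambda=1$, and put $k=|O|$.

**Three potentials.** For a set $S$, write

$$A=O\setminus S,\qquad C=C^S,\qquad \sigma_a=\sigma_a(S),\qquad Q=(C_{AA})^{-1}.$$

Let $\mu$ be the vector of coefficients of $\phi_A$ in $\mathbb E[w^T\phi\mid\phi_{S\cup A}]$. By Lemma 8, $\mu\ge0$. Put $m_a=\mu_a\sigma_a$ and $d_{ab}=\sigma_a\sigma_b-C_{ab}\ge0$, and define

$$\Psi(S)=\sum_{a,b\in A}(-Q_{ab})\,d_{ab},\qquad M(S)=\sum_{a\in A}\min(m_a,1),\qquad N(S)=R(S\cup O).$$

Since $d_{aa}=0$, every term of $\Psi$ is nonnegative. Also $\Psi=|A|-\sigma^TQ\sigma$. (The quantity $\sigma^TQ\sigma$ is the magnitude of the correlation matrix, in the sense of Leinster, 2013.) Hence

$$0\le\Psi\le k,\qquad 0\le M\le k,\qquad 0\le N\le R(O).$$

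**The potentials never increase.** Consider a step $S\to S+v$, and mark new values by primes. Work conditionally on $\phi_S$, with all variables centered. Let $\rho_a$ be the correlation of $\phi_a$ and $\phi_v$. By (A.1) and Cauchy–Schwarz,

$$d'_{ab}=\sigma_a\sigma_b\Big(\sqrt{1-\rho_a^2}\sqrt{1-\rho_b^2}+\rho_a\rho_b\Big)-C_{ab}\le d_{ab}.\tag{A.2}$$

If $v\in O$, then $Q'$ and $\mu'$ are restrictions of $Q$ and $\mu$, so no potential increases. There are at most $k$ such steps.

If $v\notin O$, write

$$\frac{\phi_v}{\sigma_v}=\sum_{a\in A}h_a\frac{\phi_a}{\sigma_a}+s\,\xi,\tag{A.3}$$

where $h\ge0$, $0<s\le1$, and $\xi$ is standard normal and independent of $\phi_A$. Put

$$\eta=\sum_ah_a,\qquad z=\operatorname{Cov}(w^T\phi,\xi)=g_v(S\cup O)\ge0.$$

Then

$$N-N'=z^2.\tag{A.4}$$

By (A.3), observing $\phi_v$ gives $Q'=Q+uu^T$ with $u_a=h_a/(s\sigma_a)$. The off-diagonal entries of $Q'$ are nonpositive, so (A.2) gives $\Psi'\le\sum_{a,b}(-Q'_{ab})d_{ab}$. Therefore

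$$\Psi-\Psi'\ge\sum_{a,b}u_au_bd_{ab}=\frac{\eta^2-(1-s^2)}{s^2}=:\Delta\ge0.\tag{A.5}$$

Finally, $\mathbb E[w^T\phi\mid\phi_A,\phi_v]=\mu^T\phi_A+z\xi$. Substituting for $\xi$ from (A.3) gives $\mu'=\mu-zu$, and so

$$0\le m_a'=\Big(m_a-\frac{zh_a}{s}\Big)\sqrt{1-\rho_a^2}\le m_a.\tag{A.6}$$

**A large greedy score lowers some potential.** Suppose that $v\notin O$ is the greedy choice and that $g=g_v(S)\ge1$. Take the covariance of (A.3) with $w^T\phi$, and use $g_a(S)\le g$. This gives

$$g\le\eta g+sz.\tag{A.7}$$

Moreover, $m_a\le(C_{AA}\mu)_a/\sigma_a=g_a(S)\le g$.

*Case 1: $\Delta\ge1/5$.* By (A.5), this happens at most $5k$ times.

In the remaining cases $\eta^2\le1-\frac45s^2$. Hence $\eta\le1-\frac25s^2$, and (A.7) gives $z\ge\frac25gs$.

*Case 2: $\Delta<1/5$ and $gs\ge1/2$.* Then $z^2\ge1/25$. By (A.4), this happens at most $25R(O)$ times.

*Case 3: $\Delta<1/5$ and $gs<1/2$.* We claim that, for each $a\in A$,

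$$\min(m_a,1)-\min(m'_a,1)\ge\tfrac25h_a\Big(1-g\sqrt{1-\rho_a^2}\Big).\tag{A.8}$$

If $m_a\le1$, then (A.6) bounds the left side below by $zh_a/s\ge\frac25h_a$. If $m_a>1$, then (A.6) and $m_a\le g$ bound it below by $\max\{0,1-g\sqrt{1-\rho_a^2}\}$. This suffices because $h_a\le\eta\le1$.

Taking the covariance of (A.3) with $\phi_v/\sigma_v$ gives $\sum_ah_a\rho_a=1-s^2$. The triangle inequality for the unit vectors $(\rho_a,\sqrt{1-\rho_a^2})$ then yields

$$\Big(\sum_ah_a\sqrt{1-\rho_a^2}\Big)^2\le\eta^2-(1-s^2)^2\le\tfrac65s^2.$$

Since $g\ge1$, we have $s<1/2$, and (A.5) gives $\eta\ge\sqrt{1-s^2}\ge\sqrt3/2$. Summing (A.8),

$$M-M'\ge\tfrac25\Big(\tfrac{\sqrt3}{2}-\tfrac12\sqrt{6/5}\Big)>\tfrac18.$$

This happens at most $8k$ times.

The total count is at most $k+5k+25R(O)+8k$. □

*Proof of Theorem 3.* For (3.5), we may assume $S_T\ne V$. Let $\gamma=\max_vg_v(S_T)$. By Lemma 8, each of the first $T$ steps has score at least $\gamma$.

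Suppose $\gamma>0$. Put $x=D(O)/\gamma$ and $j=\lfloor4x/3\rfloor$. Apply Lemma 10 with $\lambda=\gamma^2$ to the set $O'$ from Lemma 9:

$$T\le14(k+j)+\frac{25x^2}{j+1}\le14k+\Big(\frac{56}3+\frac{75}4\Big)x\le14k+38x.$$

Thus $\gamma\le38D(O)/(T-14k)$, and this also holds when $\gamma=0$. Part 1 of Lemma 9 now gives the bound on $D(S_T)$.

Applying Lemma 10 to $O$ itself gives $\gamma^2\le25R(O)/(T-14k)$. By (3.1) and Lemma 8,

$$R(S_T)\le R(S_T\cup O)+k\gamma^2\le R(O)+k\gamma^2,$$

which gives the bound on $R(S_T)$.

For $S^*$, part 2 of Lemma 9 gives $R(S^*)\le D(O)^2/(T-k+1)$. Substitute this into part 1. □

### A.3 The Bayes Error

*Proof of Theorem 2.* The case $t\in S$ is trivial. Multiplying coordinates by positive constants preserves both the labels and the sign pattern of $L$. So assume $\sigma_t(\emptyset)=1$, and write $\sigma=\sigma_t(S)>0$.

**Lower bound.** Given $\phi_S$, the best predictor is the sign of $\mathbb E[\phi_t\mid\phi_S]$. By the bivariate normal orthant formula, its error is $\arcsin(\sigma)/\pi\ge\sigma/\pi$.

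**Setup for the upper bound.** Since $e_t(S)\le1/2$, assume $\sigma<1/4$. Discard the nodes outside the connected component of $t$ in the graph of $L$. The remaining nodes have positive covariance with $\phi_t$, and we rescale them so that this covariance is $1$. Then

$$\phi_s=x+\psi_s\qquad(s\in S),$$

where $x=\phi_t$, and $\psi$ is independent of $x$ with covariance $G=C^{\{t\}}_{SS}\ge0$.

The regression coefficients of $x$ on $\phi_S$ are $\sigma^2G^{-1}\mathbf 1$, and $\sigma^{-2}=1+\mathbf 1^TG^{-1}\mathbf 1$. Put

$$\alpha^2=\frac{\sigma^2}{1-\sigma^2},\qquad p=\alpha^2G^{-1}\mathbf 1,\qquad\tau_s=\sqrt{G_{ss}}.$$

By Lemma 8, $p$ is a probability vector, and $Gp=\alpha^2\mathbf 1$. In particular, $\alpha^2=\operatorname{Cov}(\psi_s,p^T\psi)\le\tau_s\alpha$, so $\tau_s\ge\alpha$.

We use Gebelein's (1941) inequality. If two jointly Gaussian variables have correlation $\rho\ge0$, then any square-integrable functions of them have correlation at most $\rho$. The same holds for two vectors formed from i.i.d. such pairs. Thus, if each $\nu_s$ is a function of $\psi_s$,

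$$\operatorname{Var}\Big(\sum_sp_s\tau_s\nu_s\Big)\le\sum_{s,s'}p_sp_{s'}G_{ss'}\frac{\operatorname{Var}\nu_s+\operatorname{Var}\nu_{s'}}2=\alpha^2\sum_sp_s\operatorname{Var}\nu_s.\tag{A.9}$$

**The vote.** Predict the sign of $Z=\sum_sp_s\tau_sy_s$, breaking ties by a fair coin. By symmetry, consider $x>0$. Let $\zeta,\zeta'$ be independent standard normals. The conditional mean of $Z$ and its derivative are

$$f(x)=\sum_sp_s\tau_s\Pr(|\zeta|\le x/\tau_s),\qquad f'(x)=\sqrt{2/\pi}\sum_sp_se^{-x^2/(2\tau_s^2)}.$$

For $u\ge0$,

$$1-\Pr(|\zeta|\le u)^2\le\Pr(\zeta^2+\zeta'^2>u^2)=e^{-u^2/2}.$$

Hence $\operatorname{Var}(y_s\mid x)\le e^{-x^2/(2\tau_s^2)}$. By (A.9) and Chebyshev's inequality,

$$\Pr(\text{error}\mid x)\le\sqrt{\pi/2}\;\alpha^2\,\frac{f'(x)}{f(x)^2}.\tag{A.10}$$

The function $u\mapsto\Pr(|\zeta|\le u)$ is concave and $\tau_s\ge\alpha$, so $f(\alpha)\ge\alpha\Pr(|\zeta|\le1)\ge0.68\alpha$. The right side of (A.10) therefore integrates over $[\alpha,\infty)$ to at most $\sqrt{\pi/2}\,\alpha/0.68$.

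For $0<x<\alpha$, the error is at most $1/2$. Indeed, $Z$ is nondecreasing in $x$ for fixed $\psi$, and its law is symmetric at $x=0$.

The density of $|x|$ is at most $\sqrt{2/\pi}$, and $\alpha\le4\sigma/\sqrt{15}$. Therefore

$$e_t(S)\le\Big(\frac1{\sqrt{2\pi}}+\frac1{0.68}\Big)\alpha\le1.87\,\alpha\le2\sigma.$$

**$q$ classes, lower bound.** Reveal the fields $\phi^1+\phi^2,\phi^3,\dots,\phi^q$ entirely, and reveal the independent field $\phi^1-\phi^2$ on $S$. With probability at least $1/\binom q2$, the average $(\phi_t^1+\phi_t^2)/2$ exceeds every $\phi_t^i$ with $i\ge3$. On that event, predicting $y_t$ amounts to predicting the sign of $\phi^1_t-\phi^2_t$. So $e_t(S)\ge\sigma/(\pi\binom q2)$.

**$q$ classes, upper bound.** Use the same setup, with $x,\psi_s\in\mathbb R^q$. Give node $s$ a vote of weight $p_s\tau_s$, and predict the class with the largest total.

Condition on $x$. Let $i$ index its largest coordinate, and let $\sqrt2u$ be the gap to the second largest. For $j\ne i$, put $\nu_s=\mathbf 1\{y_s=i\}-\mathbf 1\{y_s=j\}$.

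Write $X=\phi^i_s-\phi^j_s$ and $W=\{y_s\in\{i,j\}\}$, so that $\nu_s=\mathbf 1_W\operatorname{sign}X$. The event $W$ is increasing in $|X|$, and otherwise depends only on variables independent of $X$. Since $X$ is Gaussian with positive mean, $\mathbb E[\operatorname{sign}X\mid|X|]$ is also increasing in $|X|$. Increasing functions of one variable are positively correlated, so

$$\mathbb E\nu_s\ge\Pr(W)\,\mathbb E\operatorname{sign}X\ge q^{-1}\Pr(|\zeta|\le u/\tau_s).$$

A union bound gives $\operatorname{Var}\nu_s\le4\Pr(y_s\ne i)\le2q\,e^{-u^2/(2\tau_s^2)}$.

By (A.9), Chebyshev's inequality and a union bound over $j$, the conditional error is at most $2q^4$ times the right side of (A.10), evaluated at $u$. The variable $u$ always equals one of the $\binom q2$ half-normal variables $|x_a-x_b|/\sqrt2$, so its density is at most $q^2$. Bound the error by $1$ for $u<\alpha$ and integrate as before. This gives $e_t(S)=O(q^6\sigma)$. □

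*Proof of Theorem 1.* With standardized weights, Theorem 2 gives $D(S)/\pi\le\operatorname{err}(S)\le2D(S)$ for every $S$. Apply Theorem 3 to a set $O$ attaining $\operatorname{opt}_k$. The $q$-class case and the remark on $w=\mathbf 1$ follow in the same way. □

### A.4 Adaptive Queries

We use the following inequality of Duminil-Copin et al. (2019), in the two-function form stated by Hutchcroft (2019, Theorem 2.2). Let $P$ be strictly positive and satisfy (3.6). Let $f,h:\{0,1\}^V\to\{0,1\}$, with $f$ increasing. If $h$ is computed by a decision tree that queries $v$ with probability $\pi_v$, then

$$|\operatorname{Cov}(f,h)|\le\sum_v\pi_v\operatorname{Cov}(f,y_v).\tag{A.11}$$

*Proof of Theorem 4.* Assume $\varepsilon_T>\operatorname{opt}^{\rm ad}_k$, so that $T<n$. Let $\Gamma_j$ be the maximum of (3.7), and let $E_j$ be the posterior Bayes risk given $\mathcal F_j$. Put

$$\gamma_j=\mathbb E\Gamma_j,\qquad r_j=\mathbb E\operatorname{Var}(Y\mid\mathcal F_j).$$

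The sequence $\varepsilon_j=\mathbb EE_j$ is nonincreasing. Strict positivity and $\varepsilon_T>0$ give $r_j>0$ for $j\le T$. Conditional expectation given a binary variable is affine in that variable, so

$$r_j-r_{j+1}=\gamma_j.\tag{A.12}$$

**Excess risk forces a large score.** Condition on $\mathcal F_j$. The posterior on the unlabeled nodes is strictly positive and satisfies (3.6). Run an optimal deterministic $k$-query policy from its start, answering repeated queries from the history. Its predictions $h_t$ are all computed by one tree with $\sum_v\pi_v\le k$.

Let $p_t$ be the posterior mean of $y_t$. An independent copy of $h_t$ disagrees with $y_t$ with probability $\Pr(h_t\ne y_t)+2\operatorname{Cov}(y_t,h_t)$. This probability is at least $\min(p_t,1-p_t)$. Summing with costs $c_t$ and applying (A.11),

$$E_j\le\sum_tc_t\Pr(h_t\ne y_t)+2\sum_v\pi_v\operatorname{Cov}(Y,y_v).$$

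Since $\operatorname{Var}y_v\le1/4$, each covariance on the right is at most $\sqrt{\Gamma_j}/2$. Taking expectations over $\mathcal F_j$,

$$\varepsilon_j\le\operatorname{opt}^{\rm ad}_k+k\sqrt{\gamma_j}.\tag{A.13}$$

**Survey risk also forces a large score.** Given $\mathcal F_j$, we have $\operatorname{Var}y_v\le\min(p_v,1-p_v)$, and so

$$\operatorname{Var}Y=\sum_vc_v\operatorname{Cov}(Y,y_v)\le\sqrt{\Gamma_j}\sum_vc_v\sqrt{\operatorname{Var}y_v}\le\sqrt{\Gamma_jE_j}.$$

By Cauchy–Schwarz, $r_j^2\le\gamma_j\varepsilon_j$.

**The recursion.** Put $\theta=1-\operatorname{opt}^{\rm ad}_k/\varepsilon_T$ and $K=k/\theta$. For $j\le T$, we have $\theta\varepsilon_j\le\varepsilon_j-\operatorname{opt}^{\rm ad}_k$. So (A.13) gives $\varepsilon_j\le K\sqrt{\gamma_j}$. Consequently,

$$\gamma_j\ge\varepsilon_T^2/K^2\qquad\text{and}\qquad\gamma_j\ge K^{-2/3}r_j^{4/3}.$$

The second bound, (A.12) and the convexity of $r^{-1/3}$ give $r_{j+1}^{-1/3}\ge r_j^{-1/3}+K^{-2/3}/3$ for $j<T$. Hence $r_j\le27K^2/j^3$ for $1\le j\le T$.

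Take $j=\lceil3T/4\rceil$ and sum the first bound over $j,\dots,T$:

$$\frac T4\cdot\frac{\varepsilon_T^2}{K^2}\le r_j\le\frac{64K^2}{T^3}.$$

Thus $\theta\sqrt{\varepsilon_T}\le4k/T$. Multiplying by $\sqrt{\varepsilon_T}$ gives (3.8). The last claim follows from $\varepsilon_T\le1/2$. □

### A.5 The Lower Bound for V-Optimality

*Proof of Theorem 5.* Edge weights are inverse resistances. Join two hubs $a$ and $b$ by resistance $1/(4n)$. Attach $m$ leaves to each hub by resistance $1/n^2$. The hubs and these leaves form the *core*. Attach $T$ *outliers* to $a$ by resistance $1$. Note that $n\ge8$ and $m\ge n/4$.

As $\delta\to0$, $\sigma_t(S)^2$ tends to the effective resistance between $t$ and any nonempty $S$. We first argue in this limit.

Any two core nodes are within resistance $1/(4n)+2/n^2\le1/(2n)$. So if $S$ contains a core node, $\operatorname{tr}C^S$ equals the number of unqueried outliers plus a remainder in $[0,1/2]$. An unqueried outlier is then strictly better than a second core node. This applies both to a greedy step and to an exchange within a set of size $T$. Hence the selected set $S$ contains at most one core node.

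Some hub is therefore unqueried together with its $m$ leaves. Its other edges have total conductance at most $4n+T\le5n$. Each of those leaves has resistance at least $1/(5n)$ to $S$, so

$$\sum_t\sigma_t(S)\ge\frac{m}{\sqrt{5n}}\ge\frac{\sqrt n}9,\qquad\text{whereas}\qquad\sum_t\sigma_t(\{a,b\})=\frac{2m}n+T\le T+1.$$

The finitely many strict comparisons above persist for small $\delta>0$, and $\kappa\to1$. By Theorem 2, the lower limit of $\operatorname{err}(S)/\operatorname{opt}_2$ as $\delta\to0$ is at least $\sqrt n/(18\pi(T+1))$. Since $18\pi<60$, any sufficiently small $\delta$ works. □
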